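\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LS}{\Delta^{\mathrm{LS}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title[The Price of Concavity]{The Price of Concavity: Sharp Dimension Bounds for Gaussian Transforms and Other Concave Likelihoods in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian transform regression obtains a concave likelihood by making the normal quantile transform of a conditional distribution function linear in parameters. We determine what this costs in linear regression with $d$ Gaussian covariates, random coefficients, a diverging signal-to-noise ratio, and a regular error density with tails no lighter than Gaussian. For noninteger $\gamma>1$, the smallest limiting Kullback-Leibler error of a prespecified dictionary of size $d^{\gamma}$ is that of the best increasing polynomial of degree at most $\lfloor\gamma\rfloor$ in the regression error. We also find the exact frontier for all concave likelihoods whose densities integrate to at most one. It is given by a hierarchy of shape restrictions that starts with log-concavity. With $t_5$ errors and standard normal coefficients, no Gaussian transform with $e^{o(d)}$ parameters improves asymptotically on least squares, and no concave likelihood of that size has vanishing error. Any fixed accuracy is then attainable with $e^{O(d)}$ parameters.
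\end{abstract}

\maketitle
\noindent\textsc{Keywords:} Conditional density estimation, Gaussian transforms, misspecification, concavity, curse of dimensionality, lower bounds.

\section{Introduction}

A model for a conditional distribution should ideally be accurate, have few parameters, and have a concave log-likelihood. These aims already conflict in the linear regression $Y=X'\theta+\varepsilon$ with $d$ covariates. If the error density $f$ is known, the natural likelihood is exact and has $d$ parameters, but it is concave only when $f$ is log-concave.

Spady and Stouli (2025) obtain concavity by changing the object that is modeled. They specify the Gaussian Transform (GT) $\Phi^{-1}(F_{Y|X}(y\mid x))$ as a linear combination of known functions of $(x,y)$, and select the coefficients by the Kullback-Leibler Information Criterion (KLIC). They argue that this alleviates the curse of dimensionality, and that rich enough dictionaries reproduce linear quantile regression models. Their simulations include linear regressions with one Gaussian covariate and with Student or Gaussian mixture errors. Their theory takes the dictionary as given. It leaves open how large the dictionary must be, and whether another concave criterion could do better.

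We answer both questions for a $d$-dimensional version of their linear design. Covariates are Gaussian, $f$ is regular with tails no lighter than Gaussian, and $\theta$ is drawn from an isotropic Gaussian law. The signal-to-noise ratio diverges with $d$, at an arbitrarily slow rate. The model may be tailored to $f$, but it is fixed before $\theta$ is drawn. In this setting we prove three main results.

First, we find the exact frontier between size and accuracy for GT models. No dictionary of size $o(d^{m+1})$ does asymptotically better than an increasing polynomial of degree at most $m$ in $y-x'\theta$, and $O(d^m)$ functions attain this error. In particular, $o(d^3)$ parameters yield no improvement on least squares with a Gaussian error law. The closest earlier results are dimension lower bounds for linear approximation (Barron, 1993; Kamath, Montasser and Srebro, 2020; Hsu, 2025) and the polynomial staircase that Ghorbani, Mei, Misiakiewicz and Montanari (2021) found for random features. Their arguments measure squared error in a fixed $L^2$ space. Here the loss involves a Jacobian, and the measure that weights the error moves with the target, so that a model need only be accurate near the hyperplane $y=x'\theta$.

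Second, we find the frontier for all models whose log density is concave in the parameter and whose densities integrate to at most one. No linear structure, smoothness or norm bound is assumed. The frontier is described by a hierarchy of shape restrictions that we call log-concavity of order $m$. Its first level is the log-concave projection of D\"umbgen, Samworth and Schuhmacher (2011). Feng, Kao, Xu and Samworth (2024) find the most efficient regression loss that is convex in $\theta$ itself, whereas we allow any convex parametrization in a larger space. Bounds on the dimension of convex surrogates (Ramaswamy and Agarwal, 2016; Finocchiaro, Frongillo and Waggoner, 2021) concern exact consistency, whereas we identify the approximation error that remains. The optimal models are moment relaxations in the spirit of Lasserre (2001). The result is thus a likelihood counterpart to the optimality of such relaxations among semidefinite programs for constraint satisfaction (Lee, Raghavendra and Steurer, 2015).

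Third, we show that improvement stops when $f$ has polynomial tails. For standard normal coefficients, both frontiers are flat from a fixed power of $d$ up to $e^{o(d)}$ parameters. For the $t_5$ errors of Spady and Stouli (2025), the GT frontier stays at the least squares error throughout this range, and the concave frontier stays above a positive constant. A GT model with $e^{O(d)}$ parameters attains any fixed accuracy. In this design, concavity therefore raises the number of parameters needed for high accuracy from $d$ to $e^{\Theta(d)}$.

Section 2 describes the framework. Sections 3 and 4 give the two frontiers, and Section 5 treats heavy tails. Section 6 works out the Student and mixture examples, and Section 7 concludes. All proofs are in the Appendix.

\section{Concave Likelihood Modeling}

\subsection{The regression design}

\begin{assumption}\label{a1}
$Y=X'\theta+\varepsilon$, where $X\sim N(0,I_d)$ and $\varepsilon$ is independent of $X$. The density $f$ of $\varepsilon$ does not depend on $d$. It is bounded and continuous, has finite variance, and satisfies $f(e)\ge c_1\exp(-c_2e^2)$ for some $c_1,c_2>0$.
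\end{assumption}

These conditions imply $\int f|\log f|<\infty$. We study typical coefficient vectors, in the following sense.

\begin{assumption}\label{a2}
$\theta\sim N(0,\rho^2I_d/d)$ independently of $(X,\varepsilon)$, where $\rho=\rho_d\to\infty$ as $d\to\infty$.
\end{assumption}

The vector $\theta$ is drawn once and held fixed while the model is fitted. The standard deviation of $X'\theta$ is about $\rho$, and $\rho^2=d$ corresponds to standard normal coefficients.

\subsection{Models and approximation error}

A \emph{concave model} of dimension $p$ consists of a convex Borel set $B\subset\R^p$ and a Borel function $(b,x,y)\mapsto q_b(y\mid x)\in[0,\infty)$ such that
\begin{equation}\label{concave}
b\mapsto\log q_b(y\mid x)\ \text{is concave for all }(x,y),\qquad \int q_b(y\mid x)\,dy\le1\ \text{for all }(b,x).
\end{equation}
The logarithm may equal $-\infty$. The first property makes the likelihood concave. The second ensures, by Jensen's inequality, that a correct density maximizes its expectation. The KLIC error of $b$ and the error of the model are
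\[
D(\theta,b)\equiv E\left[\log\frac{f(\varepsilon)}{q_b(X'\theta+\varepsilon\mid X)}\,\Big|\,\theta\right]\in[0,\infty],\qquad D^*(\theta)\equiv\inf_{b\in B}D(\theta,b).
\]

A \emph{GT model} of dimension $p$ is given by a Borel dictionary $T(x,y)\in\R^p$ that is continuously differentiable in $y$, with
\[
q_b(y\mid x)=\phi(b'T(x,y))\,b'\partial_yT(x,y),\qquad B=\{b:b'\partial_yT(x,\cdot)\ge0\text{ for a.e. }x\}.
\]
By considering a countable dense subset of $B$, the exceptional set of $x$ can be chosen independently of $b$. Setting $T=0$ there gives a concave model. Spady and Stouli (2025) use the Kronecker form $T=W(x)\otimes S(y)$ and require the derivative to be positive almost surely. Our lower bounds need neither restriction, and our GT constructions satisfy both. Other concave models include Logistic transform regression, exponential family sieves, mixtures of known densities, and the transformation models of Hothorn, M\"ost and B\"uhlmann (2018) with a log-concave reference density.

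Throughout, a model may depend on $d$, $\rho$ and $f$, but not on $\theta$. We write $D^*(\theta)\ge\Delta-o_P(1)$ if $\Pr[D^*(\theta)<\Delta-\delta]\to0$ for every $\delta>0$. For a subdensity $q$ on $\R$ we write $\KL(f,q)\equiv\int f\log(f/q)$.

\begin{rem}
A lower bound on $D^*$ applies at every sample size to every estimator that returns an element of the model. It covers Lasso selection and selection among several dictionaries, with $p$ the total number of candidate functions.
\end{rem}

\section{The Frontier for Gaussian Transforms}

For an integer $m\ge1$, define
\[
\Delta^G_m\equiv\inf\{\KL(f,\phi(P)P'):P\text{ is an increasing polynomial of degree at most }m\}.
\]
Then $\Delta^G_1=\LS$, the divergence of $f$ from the Gaussian density with the same mean and variance. This is the error of least squares combined with a Gaussian error law.

\begin{thm}\label{t1}
Suppose Assumptions \ref{a1}--\ref{a2} hold and fix $m\ge1$.

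(i) Every sequence of GT models with $p=o(d^{m+1})$ satisfies $D^*(\theta)\ge\Delta^G_m-o_P(1)$.

(ii) Let $W(x)$ collect the monomials of degree at most $m$ and let $S(y)=(1,y,\dots,y^m)'$. This model has $p=(m+1)\binom{d+m}{m}$, and $D^*(\theta)\le\Delta^G_m$ for every $\theta$.
\end{thm}

For $m<\gamma<m+1$, the best limiting error with $d^\gamma$ parameters is therefore exactly $\Delta^G_m$. No choice of splines, wavelets or functions designed with knowledge of $f$ improves on monomials.

An increasing polynomial has odd degree, so $\Delta^G_{2k}=\Delta^G_{2k-1}$. In particular, every GT model with $p=o(d^3)$ has error at least $\LS-o_P(1)$. Dictionaries with all pairwise interactions of the covariates and a bounded number of spline terms per variable are of this size.

\section{The Frontier for Concave Likelihoods}

\subsection{Log-concavity of order $m$}

Call finitely supported probability measures $\mu_1,\dots,\mu_N$ on $\R$ \emph{$m$-matched} if their first $m$ moments agree. A bounded subdensity $q$ is \emph{log-concave of order $m$}, written $q\in\cL_m$, if
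\begin{equation}\label{Lm}
\int\max_{j\le N}\exp\left\{\int\log q(y-t)\,\mu_j(dt)\right\}dy\le1
\end{equation}
for every $N$ and all $m$-matched $\mu_1,\dots,\mu_N$. These classes increase with $m$. By Fatou's lemma, (\ref{Lm}) is preserved under almost everywhere limits. Define
\[
\Delta^C_m\equiv\inf\{\KL(f,q):q\in\cL_m\}.
\]

Condition (\ref{Lm}) has a simple source. Suppose a concave model contains every shift $q(\cdot-t)$, at a parameter value that is a polynomial of degree $m$ in $t$. Matched measures then average these values to the same point. By concavity the density at that point dominates the integrand of (\ref{Lm}), and it integrates to at most one. The next result shows that, in high dimension, the same restriction binds every model that is not too large.

\begin{thm}\label{t2}
Suppose Assumptions \ref{a1}--\ref{a2} hold and fix $m\ge1$.

(i) Every sequence of concave models with $p=o((d/\log d)^{m+1})$ satisfies $D^*(\theta)\ge\Delta^C_m-o_P(1)$.

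(ii) For every $q\in\cL_m$ there is a concave model with $p=\binom{d+m}{m}-1$ and $D^*(\theta)\le\KL(f,q)$ for every $\theta$.
\end{thm}

For $m<\gamma<m+1$, the best limiting error of a concave model with $d^\gamma$ parameters is therefore exactly $\Delta^C_m$. To prove (i), we build for a typical $x$ several distributions of $\theta$. They give $x'\theta$ different, prescribed laws, yet they give the fitted parameter exactly the same mean. The underlying phenomenon is related to the near linearity of conditional means along random projections (Hall and Li, 1993).

\subsection{Characterization}

\begin{thm}\label{t3}
Suppose Assumption \ref{a1} holds.

(i) $\Delta^C_1$ is the infimum of $\KL(f,q)$ over log-concave densities $q$.

(ii) $\Delta^C_m=0$ if and only if $f\in\cL_m$.

(iii) Suppose $|\log f(e)|=o(|e|^{k+1})$ as $|e|\to\infty$, for an integer $k\ge0$. Then for all $m>k$, $f\in\cL_m$ if and only if $f\in\cL_k$. If $k=0$, then $\Delta^C_m>0$ for all $m$.
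\end{thm}

Thus, with $o(d^2/\log^2d)$ parameters, no concave model improves asymptotically on a location model with log-concave errors. If $\log f$ is subquadratic and $f$ is not log-concave, no concave model of polynomial size has vanishing error.

\section{Heavy Tails and Exponential Dimension}

\begin{assumption}\label{a3}
$f(e)\ge c_3(1+|e|)^{-\alpha}$ for some $c_3>0$ and $\alpha>1$.
\end{assumption}

Let $\Gamma_d\equiv d\log(1+\rho^2/d)$, which equals $d\log2$ for standard normal coefficients.

\begin{thm}\label{t4}
Suppose Assumptions \ref{a1}--\ref{a3} hold, and fix an integer $m\ge1$ with $m>\alpha-2$.

(i) If $\log(pd\rho)=o(\Gamma_d)$, then GT models satisfy $D^*(\theta)\ge\Delta^G_m-o_P(1)$, and concave models satisfy $D^*(\theta)\ge\Delta^C_m-o_P(1)$.

(ii) Suppose $\rho^2\ge d$ and $\KL(f,f(\cdot-s))\le Cs^2$ for some $C$ and all $s$. For every $\delta>0$ there are GT models in Kronecker form with $\log p=O(\Gamma_d)$ and $\Pr[D^*(\theta)>\delta]\to0$.
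\end{thm}

By Theorems \ref{t1}(ii) and \ref{t2}(ii), the bounds in (i) are already reached with $O(d^m)$ parameters. Nothing further is gained while $\log(pd\rho)=o(\Gamma_d)$. When those bounds are positive and the conditions of (ii) hold, the order $\Gamma_d$ of the exponent is sharp.

\section{Two Examples}

\subsection{Student errors}

The first example extends Design A(ii) in the Supplement of Spady and Stouli (2025) to $d$ covariates.

\begin{cor}\label{c1}
Suppose Assumption \ref{a1} holds with $f$ the $t_5$ density, and $\theta\sim N(0,I_d)$.

(i) GT models with $p=e^{o(d)}$ satisfy $D^*(\theta)\ge\LS-o_P(1)$, where $\LS\approx0.0468$. If the dictionary spans $(1,x',y)$ and $D(\theta,b_\theta)\le D^*(\theta)+o_P(1)$, then
\[
E\big[\{b_\theta'T(X,Y)-\sqrt{3/5}\,\varepsilon\}^2\mid\theta\big]\to_P0.
\]

(ii) Concave models with $p=e^{o(d)}$ satisfy $D^*(\theta)\ge\Delta^C_5-o_P(1)$, and $\Delta^C_5>0$.

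(iii) For every $\delta>0$ there are GT models with $p=e^{O(d)}$ and $\Pr[D^*(\theta)>\delta]\to0$.
\end{cor}

For the dictionaries in (i), the KLIC optimal quasi-Gaussian representation converges to the standardized least squares residual. Its limiting law is a rescaled $t_5$, so the fitted transform removes none of the non-Gaussianity. Linear quantile regression is correctly specified in the same design, with $d+1$ coefficients per quantile.

\subsection{Gaussian mixture errors}

Let $f_a(e)=\{\phi(e-a)+\phi(e+a)\}/2$ with $a>0$. Let $a^*\approx1.307$ be the unique positive solution of
\begin{equation}\label{astar}
a\int_0^ae^{s^2/2}ds=e^{a^2/2}.
\end{equation}

\begin{cor}\label{c2}
Let $f=f_a$.

(i) $\Delta^G_m>0$ for all $m$, and $\Delta^G_3<\Delta^G_2=\LS$.

(ii) $\Delta^C_1=0$ if and only if $a\le1$. For each $m\ge2$, $\Delta^C_m=0$ if and only if $a\le a^*$.

(iii) For $a\le a^*$, the following is a concave model with $d(d+3)/2$ parameters that is correctly specified for every $\theta$:
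\begin{equation}\label{sdp}
q_{\vartheta,\Sigma}(y\mid x)=f_a\Big(\sqrt{y^2-2y\,x'\vartheta+x'\Sigma x}\Big),\qquad\Sigma\succeq\vartheta\vartheta'.
\end{equation}
\end{cor}

Under Assumptions \ref{a1}--\ref{a2}, there are thus three regimes. For $a\le1$, a concave model with $d$ parameters is exact. For $1<a\le a^*$ the errors are bimodal, and $d^{2+o(1)}$ parameters are necessary and sufficient for vanishing error. For $a>a^*$, no polynomial number suffices. GT models of polynomial size have nonvanishing error in all three regimes, and they first improve on least squares at order $d^3$. Model (\ref{sdp}) shows that the concave frontier can lie strictly below both the GT frontier and the log-concave projection.

\begin{rem}
Design A(iii) of Spady and Stouli (2025) has $f(e)=\frac23\phi(e+1)+\frac13\phi(e-1)$. This density is log-concave, because $1+(\log f)''$ is the conditional variance of a variable with values $\pm1$. Its fourth cumulant is $-32/27$, so the proof of Corollary \ref{c2}(i) applies. The location likelihood is therefore concave and exact, while GT models need order $d^3$ parameters to improve on least squares.
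\end{rem}

\section{Conclusion}

In the linear design studied here, the accuracy of a concave likelihood of polynomial size is determined by a one-dimensional approximation problem for the error density. For $t_5$ errors and standard normal coefficients, a concave likelihood must be exponentially large to be highly accurate.

Our analysis has limits. It uses Gaussian covariates and a diverging signal-to-noise ratio. It does not describe the transitions at integer powers of $d$, and we have not evaluated $\Delta^C_5$ for the Student density. The models of Theorem \ref{t2}(ii) may contain densities with total mass below one. Finally, the bounds concern dense coefficients and prespecified models. They leave room for coordinates of decaying influence, as in Zech and Marzouk (2022), and for two-step methods that build the dictionary from preliminary residuals $y-x'\widehat\theta$. Our results give a reason to use such a first step when there are many covariates.

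\appendix

\section{Auxiliary Results}

\subsection{Definitions and notation}

Let $\phi_\tau$ be the $N(0,\tau^2)$ density, where $0<4\tau^2c_2<1$. For $m$-matched $\mu_1,\dots,\mu_N$, put $\psi_j\equiv\mu_j*\phi_\tau$. We treat two cases together.

In case (P), Assumptions \ref{a1}--\ref{a2} hold and $w(u)\equiv\exp(-u^2/(4\tau^2))$. In case (E), Assumptions \ref{a1}--\ref{a3} hold, $m>\alpha-2$, and $w(u)\equiv(1+|u|)^{-\alpha}$. In both cases, uniformly for $y$ in a bounded set,
\begin{equation}\label{dom}
\psi_j\le Cw,\qquad w(y-e)\le Cf(e),\qquad\psi_j(y-e)=o(f(e))\ \text{as }|e|\to\infty.
\end{equation}
Constants $C$ depend neither on $d$ nor on the tolerances $\delta,\delta'$ below. Constants $C_\delta,c_\delta>0$ may depend on the tolerances. The operator with kernel $k(x,h)$ maps $u\in L^2(H)$ to the function $x\mapsto E[k(x,H)u(H)]$.

\subsection{Weights that prescribe the law of the index}

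\begin{lem}\label{weights}
Fix $\tau$, $m$-matched $\mu_1,\dots,\mu_N$, and $\delta\in(0,1)$. For all large $d$ there exist independent $X\sim N(0,I_d)$, $\zeta$ and $H$, a vector $\theta=\theta(\zeta,H)$ distributed as in Assumption \ref{a2}, a location $y_0=y_0(\zeta,X)$, an event $\cR=\{(\zeta,X)\in R_1\}\cap\{(\zeta,H)\in R_2\}$, and weights $k_j(\zeta,X,H)\ge0$, square-integrable for each $\zeta$, with the following properties.

(a) $k_j\ge\beta>0$ on $\cR$, $E[k_j\mid\zeta,X]\le\Lambda$, and $E[k_j\mid\zeta,H]\le\Lambda$.

(b) Let $U\equiv X'\theta-y_0$. For all Borel $F\ge0$, $E[1_\cR k_jF(U)\mid X,\theta]=\int F(u)n_j(u\mid X,\theta)du$, where
\[
0\le n_j\le\psi_j+\delta w,\qquad E\int|n_j-\psi_j|\,du\le\delta.
\]

(c) For each $\zeta$, the operator with kernel $k_j-k_1$ has norm at most $\eta_r$ from $L^2(H)$ to $L^r(X)$.

In case (P), $\beta$ and $\Lambda$ do not depend on $d$, and $\eta_r=C(r/d)^{(m+1)/2}$ for $2\le r\le\sqrt d$. In case (E), $\max(\Lambda,1/\beta)\le C_\delta(d\rho)^C$, and $\eta_2=C_\delta\rho\sqrt d\,e^{-c_\delta\Gamma_d}$.
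\end{lem}

\begin{proof}
Let $\delta'>0$. For (b) it suffices to show
\begin{equation}\label{suff}
n_j\le\psi_j+(C\delta'+o(1))w,\qquad\liminf_d E\int n_j\,du\ge1.
\end{equation}
Indeed, $|n_j-\psi_j|=2(n_j-\psi_j)^++\psi_j-n_j$, and we may take $\delta'$ to be a small multiple of $\delta$.

\emph{Case (P).} Let $\zeta\sim N(0,(\rho^2-\tau^2)I_d/d)$, $H\sim N(0,I_d)$, $\theta=\zeta+\tau H/\sqrt d$ and $y_0=X'\zeta$. Then $U=\tau X'H/\sqrt d$. Put
\[
R_1=\big\{\,|\,\|X\|^2/d-1|\le d^{-1/4},\ |X'\zeta|\le\rho^{3/2}\big\},\qquad R_2=\big\{\,|\,\|H\|^2/d-1|\le d^{-1/4}\big\},
\]
so that $\Pr[\cR]\to1$. The density of $N(sx,(1-s^2)I_d)$ relative to $N(0,I_d)$ is the Mehler kernel
\[
M_s(x,h)=(1-s^2)^{-d/2}\exp\left\{\frac{2s\,x'h-s^2\|x\|^2-s^2\|h\|^2}{2(1-s^2)}\right\}.
\]
Set $k_j=\delta'+\int M_{t/(\tau\sqrt d)}(X,H)\,\mu_j(dt)$. Since $M_s$ is symmetric, (a) holds with $\beta=\delta'$ and $\Lambda=1+\delta'$.

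The operator with kernel $M_s$ multiplies the Hermite component $u_l$ of degree $l$ by $s^l$. By hypercontractivity, $\|u_l\|_r\le(r-1)^{l/2}\|u_l\|_2$ for $r\ge2$ (Janson, 1997, Chapter 5). Moment matching cancels the degrees $l\le m$. The norm in (c) is therefore at most $2\sum_{l>m}(C\sqrt{r/d})^l$, which gives the stated $\eta_r$.

On $\cR$, for $t$ in the support of $\mu_j$,
\begin{equation}\label{mehler}
M_{t/(\tau\sqrt d)}(X,H)=\frac{\phi_\tau(U-t)}{\phi_\tau(U)}\exp\{o(1)(1+U^2)\},
\end{equation}
with $o(1)$ uniform. Given $(X,\theta)$, $U$ is normal with mean $\tau^2X'\theta/\rho^2$ and variance $\tau^2(1-\tau^2/\rho^2)\|X\|^2/d$. Consider values $(X,\theta,u)$ compatible with $\cR$. The variance is then $\tau^2+o(1)$. Since $|X'\theta-u|\le\rho^{3/2}$, the mean is at most $\tau^2(\rho^{-1/2}+|u|/\rho^2)$ in absolute value. The conditional density of $U$ at $u$ is thus at most $\phi_\tau(u)\exp\{o(1)(1+u^2)\}$. Hence
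\[
n_j(u\mid X,\theta)\le\{\psi_j(u)+\delta'\phi_\tau(u)\}e^{o(1)(1+u^2)}\le\psi_j(u)+(C\delta'+o(1))w(u).
\]
Finally, $E\int n_j\,du=E[1_\cR k_j]$ and $U\to_dN(0,\tau^2)$. So (\ref{mehler}) and Fatou's lemma give the second part of (\ref{suff}).

\emph{Case (E).} Let $\kappa$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$. Put $\kappa_\lambda(u)=\lambda\kappa(\lambda u)$ for $0<\lambda\le1$. For $|v'|\le|v|$,
\[
|\kappa_\lambda^{(m+1)}(u-v')|\le C\lambda^{m+2}(1+\lambda|u-v'|)^{-\alpha}\le C\lambda^{m+2-\alpha}(1+|v|)^\alpha w(u).
\]
The function $\psi_j-\psi_1$ has Gaussian decay and annihilates polynomials of degree at most $m$. A Taylor expansion of $v\mapsto\kappa_\lambda(u-v)$ therefore gives $|(\psi_j-\psi_1)*\kappa_\lambda|\le C\lambda^{m+2-\alpha}w$. Fix $\lambda$ so that this is at most $\delta'w$, and define
\[
\widetilde\psi_j=\psi_j-(\psi_j-\psi_1)*\kappa_\lambda+2\delta'w.
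\]
Then $\psi_j+\delta'w\le\widetilde\psi_j\le\psi_j+3\delta'w$. The Fourier transform of $\widetilde\psi_j-\widetilde\psi_1$ is integrable and vanishes on $[-\lambda,\lambda]$.

Let $L=8\rho\sqrt d$, $H=\theta$, and $y_0=\zeta$, with $\zeta$ uniform on $[-L,L]$. Let $\cR=\{\|X\|\le2\sqrt d\}\cap\{\|\theta\|\le2\rho\}$ and $k_j=2L\widetilde\psi_j(U)$. On $\cR$ we have $|X'\theta|\le L/2$ and $|U|\le2L$. So (a) holds with $\beta=2L\delta'w(2L)$ and $\Lambda=CL$. Moreover,
\[
n_j(u\mid X,\theta)=1_\cR\,\widetilde\psi_j(u)\,1\{|X'\theta-u|\le L\},
\]
which gives (\ref{suff}).

For (c), consider the operator with kernel $e^{i\xi x'\theta}$. The sum of the fourth powers of its singular values is
\[
E\exp\{i\xi(X-\widetilde X)'(\theta-\widetilde\theta)\}=(1+4\xi^2\rho^2/d)^{-d/2},
\]
where $(\widetilde X,\widetilde\theta)$ is an independent copy of $(X,\theta)$. For $|\xi|\ge\lambda$ its norm is thus at most $\exp\{-\min(1,4\lambda^2)\Gamma_d/8\}$. Fourier inversion of $\widetilde\psi_j-\widetilde\psi_1$ gives the stated $\eta_2$.
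\end{proof}

\subsection{A bound on finite-dimensional subspaces of $L^1$}

\begin{lem}\label{lewis}
Let $H$ have law $\pi$, let $V\subset L^1(\pi)$ be a subspace of dimension at most $n$, and let $R>0$ and $r\ge2$. There is a set $H_0$ with $\pi(H_0^c)\le1/R$ and the following property. If a square-integrable kernel $k$ defines an operator of norm at most $\eta$ from $L^2(H)$ to $L^r(X)$, then
\[
\Xi(x)\equiv\sup\left\{\Big|\int_{H_0}k(x,h)u(h)\,\pi(dh)\Big|:u\in V,\ \|u\|_1\le1\right\}
\]
satisfies $E[\Xi(X)]\le\sqrt R\,n^{1/2+1/r}\eta$.
\end{lem}

\begin{proof}
We may assume $\dim V=n\ge1$. We use the change of density theorem of Lewis (1978). It gives a probability density $\omega$ with respect to $\pi$ and functions $e_1,\dots,e_n$, orthonormal in $L^2(\omega\,d\pi)$, such that $\sum_ie_i^2=n$ on $\{\omega>0\}$ and the $\omega e_i$ span $V$. Put $H_0=\{\omega\le R\}$ and $\Pi(h,\tilde h)=\sum_ie_i(h)e_i(\tilde h)$. Markov's inequality gives $\pi(H_0^c)\le1/R$.

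Write $u\in V$ with $\|u\|_1\le1$ as $u=\omega v$, and take norms of $v$ under $\omega\,d\pi$. Then $\|v\|_1\le1$ and $\|v\|_\infty^2\le n\|v\|_2^2\le n\|v\|_\infty$. Hence $\|v\|_\infty\le n$ and $\|v\|_{r/(r-1)}\le n^{1/r}$. Since $\Pi$ reproduces $v$,
\[
\int_{H_0}k(x,\cdot)u\,d\pi=\int Z(x,\cdot)\,v\,\omega\,d\pi,\qquad Z(x,\tilde h)\equiv\int_{H_0}k(x,\cdot)\,\Pi(\cdot,\tilde h)\,\omega\,d\pi.
\]
H\"older's inequality gives $\Xi(x)^r\le n\int|Z(x,\cdot)|^r\omega\,d\pi$. The function $1_{H_0}\Pi(\cdot,\tilde h)\omega$ has squared $L^2(\pi)$ norm at most $Rn$. So $E|Z(X,\tilde h)|^r\le(\eta\sqrt{Rn})^r$, and the result follows by integration over $\tilde h$.
\end{proof}

\section{Proofs of the Lower Bounds}

Case (P) gives Theorems \ref{t1}(i) and \ref{t2}(i), and case (E) gives Theorem \ref{t4}(i).

Suppose that one of these bounds fails. Then there are a constant $\Delta$ strictly below the claimed bound, a subsequence of dimensions, Borel sets $\cG=\cG_d$, and Borel maps $\theta\mapsto b_\theta\in B$ such that
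\begin{equation}\label{contra}
\Pr[\theta\in\cG]\to\pi_0>0,\qquad D(\theta,b_\theta)\le\Delta\ \text{for }\theta\in\cG.
\end{equation}
Here we use the Jankov-von Neumann selection theorem (Bertsekas and Shreve, 1978, Chapter 7) and discard a null set. Discarding a further set of vanishing probability, we may assume that $b_\theta$ is bounded on $\cG$ for each $d$. We pass to further subsequences without comment.

\subsection{GT models}

\emph{Step 1. Averaging.} Halving a transform $g$ changes $-\log\{\phi(g)\partial_yg\}$ by $\log2-3g^2/8$. The halved transform again defines a subdensity, so its divergence is nonnegative. Hence
\begin{equation}\label{scale}
E[\{b'T(X,Y)\}^2\mid\theta]\le\tfrac83\{D(\theta,b)+\log2\}.
\end{equation}
Let $g(\theta,x,e)=b_\theta'T(x,x'\theta+e)$ and $\bar g_d(e)=E[g(\theta,X,e)\mid\theta\in\cG]$. By (\ref{scale}), monotonicity in $e$, and positivity of $f$, these expectations are finite. The functions $\bar g_d$ are nondecreasing and bounded in $L^2(f)$, and hence locally uniformly bounded. By Tonelli's theorem they are absolutely continuous, with derivative $E[\partial_eg\mid\theta\in\cG]$. Jensen's inequality gives
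\begin{equation}\label{avg}
\KL(f,\phi(\bar g_d)\bar g_d')\le\Delta.
\end{equation}
By Helly's theorem, $\bar g_d$ converges to a nondecreasing function $P$ at the continuity points of $P$. The convergence also holds weakly in $L^2(f)$.

\emph{Step 2. The limit does not distinguish matched measures.} Apply Lemma \ref{weights} to two $m$-matched measures. For a continuous function $\chi$ with compact support, put
\[
Q_y=1_\cR1_\cG\,b_\theta'T(X,y_0+y),\qquad I_j=\int\chi(y)E[k_jQ_y]\,dy.
\]
Since $y_0+y=X'\theta+y-U$, property (b) gives
\[
I_j=E\Big[1_\cG\iint\chi(y)\,g(\theta,X,y-u)\,n_j(u\mid X,\theta)\,du\,dy\Big].
\]
By (\ref{dom}) and (\ref{scale}),
\begin{equation}\label{l2}
E\Big[1_\cG\iint|\chi(y)|\,g(\theta,X,y-u)^2w(u)\,du\,dy\Big]\le C.
\end{equation}
As $|n_j-\psi_j|\le Cw$, property (b) and the Cauchy-Schwarz inequality imply
\begin{equation}\label{close}
\Big|I_j-\Pr[\theta\in\cG]\int\chi\cdot(\bar g_d*\psi_j)\Big|\le C\sqrt\delta.
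\end{equation}

For fixed $(\zeta,y)$, $Q_y$ is a sum of $p$ products of a function of $X$ and a function of $H$. It thus has at most $p$ nonzero singular values, and their sum is at most $(pE[Q_y^2\mid\zeta])^{1/2}$. By (c),
\[
|E[(k_2-k_1)Q_y\mid\zeta]|\le\eta_2\,(pE[Q_y^2\mid\zeta])^{1/2}.
\]
By (a), (b) and (\ref{l2}), $\beta\int|\chi|E[Q_y^2]dy\le\int|\chi|E[k_1Q_y^2]dy\le C$. Therefore $|I_2-I_1|\le C\eta_2\sqrt{p/\beta}$. This tends to zero in both cases under the assumed bound on $p$.

Let $d\to\infty$ and then $\delta\to0$ in (\ref{close}). Weak convergence and (\ref{dom}) give $\int\chi\cdot(P*(\psi_2-\psi_1))=0$. Since $\chi$ is arbitrary,
\begin{equation}\label{ann}
(P*\phi_\tau)*(\mu_2-\mu_1)=0.
\end{equation}

\emph{Step 3. Conclusion.} Let $\mu_1$ and $\mu_2$ put mass $2^{-m}\binom{m+1}{i}$ at the points $it$, for even and odd $i\in\{0,\dots,m+1\}$ respectively. These measures are $m$-matched. By (\ref{ann}), all differences of order $m+1$ of the smooth function $P*\phi_\tau$ vanish, so it is a polynomial of degree at most $m$. As $\tau\to0$ it converges to $P$ at the continuity points of $P$. Since $P$ is monotone, it is itself such a polynomial.

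View $\Phi(\bar g_d)$ and $\Phi(P)$ as distribution functions on $[-\infty,\infty]$. The corresponding laws converge weakly, and relative entropy is weakly lower semicontinuous. So (\ref{avg}) gives $\KL(f,\phi(P)P')\le\Delta$. In particular $P$ is nonconstant, hence increasing. Thus $\Delta^G_m\le\Delta$, a contradiction.\qed

\subsection{Concave models}

\emph{Step 1. Truncation and averaging.} Replacing $q_b$ by $\min(q_b,e^A)$ preserves (\ref{concave}). It raises $D$ by at most $\|f\|_\infty e^{-A}$, because $(\log q-A)^+\le qe^{-A}$. Taking $A$ large, we may assume that $q_b\le e^A$ and that (\ref{contra}) holds with $\Delta<\Delta^C_m$. The loss $\ell(b,x,y)=A-\log q_b(y\mid x)$ is then nonnegative and convex in $b$.

Let $\bar\ell_d(e)=E[\ell(b_\theta,X,X'\theta+e)\mid\theta\in\cG]$. Then $\int f\bar\ell_d\le A+\Delta-\int f\log f$. Hence the measures $\bar\ell_d(e)de$ converge vaguely to a measure $\nu$ with
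\begin{equation}\label{nu}
\int f\,d\nu\le A+\Delta-\int f\log f.
\end{equation}
By (\ref{dom}), $\bar\ell_d*\psi_j\to\nu*\psi_j$ pointwise, and $\bar\ell_d*w\le C$ on bounded sets. Define the continuous function $q_\tau=\exp(A-\nu*\phi_\tau)$. Steps 2--4 show that $q_\tau\in\cL_m$.

\emph{Step 2. A test density.} Suppose (\ref{Lm}) fails for $q_\tau$ and some $m$-matched $\mu_1,\dots,\mu_N$. Its integrand is $e^F$, where $F=A-\min_j\nu*\psi_j$. So $z\equiv\int_Ie^F>1$ for some bounded interval $I$. Partition $I$ into Borel sets $I_j$ on which the index $j$ attains the minimum. Put $\chi=1_Ie^F/z$ and
\[
c_*=\sum_j\int_{I_j}\chi\cdot(\nu*\psi_j)=A-\int\chi F\ge0.
\]
Every subdensity $q$ satisfies $\int\chi\log q\le\int\chi\log\chi=\int\chi F-\log z$. Therefore
\begin{equation}\label{gibbs}
\int\chi(y)\,\ell(b,x,y_0+y)\,dy\ge c_*+\log z\qquad\text{for all }b\in B,\ x,\ y_0.
\end{equation}

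\emph{Step 3. Exact balancing.} Apply Lemma \ref{weights}, let $\pi$ be the law of $H$, and fix $\zeta$. Put $S=\{h:(\zeta,h)\in R_2,\ \theta(\zeta,h)\in\cG\}$. Let $V$ be spanned by $1_S$ and the $p$ coordinates of $1_Sb_\theta$. Apply Lemma \ref{lewis} with $R=\Lambda/\delta$ to the kernels $k_j-k_1$. This gives one set $H_0$ and functions $\Xi_j$. Call $x$ \emph{good} if $(\zeta,x)\in R_1$ and $\max_j\Xi_j(x)\le\delta\beta$.

Fix a good $x$. By the Hahn-Banach theorem there are functions $a_j(h)$, with $a_1=0$ and $|a_j|\le\delta\beta$, such that
\[
\int_{H_0}(k_j-k_1)u\,d\pi=\int a_ju\,d\pi\qquad\text{for all }u\in V.
\]
Define $\widetilde k_j=1_S(1_{H_0}k_j+\delta\beta-a_j)$. By (a), $0\le\widetilde k_j\le(1+2\delta)1_Sk_j$. By construction, neither $\int\widetilde k_j\,d\pi$ nor $\int b_\theta\widetilde k_j\,d\pi$ depends on $j$. The common mass is at least $\int_{S\cap H_0}k_1\,d\pi$.

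If this mass is positive, the common barycenter $\bar b$ lies in the convex set $B$. Apply (\ref{gibbs}) at $\bar b$, and for $y\in I_j$ apply Jensen's inequality with the weights $\widetilde k_j$. We obtain
\begin{equation}\label{row}
(c_*+\log z)\int_{S\cap H_0}k_1\,d\pi\le(1+2\delta)\sum_j\int_{I_j}\chi(y)\int_S\ell(b_\theta,x,y_0+y)\,k_j\,d\pi\,dy.
\end{equation}
If the mass is zero, (\ref{row}) is trivial.

\emph{Step 4. Integration.} Integrate (\ref{row}) over good $x$. Relative to $E[1_\cR1_\cG k_1\mid\zeta]$, the restriction to $H_0$ loses at most $\Lambda/R=\delta$, by (a). By (a), Lemma \ref{lewis} and Markov's inequality, the restriction to good $x$ loses at most
\[
\epsilon_d\equiv N(\Lambda/\delta)^{3/2}\beta^{-1}(p+1)^{1/2+1/r}\eta_r.
\]
In case (P) take $r=2+\log(p+1)$, so that $\epsilon_d\le C_\delta\sqrt p\,(\log d/d)^{(m+1)/2}\to0$. In case (E) take $r=2$, so that $\epsilon_d\le C_\delta\,p\,(d\rho)^Ce^{-c_\delta\Gamma_d}\to0$.

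The resulting inequality involves neither $H_0$ nor the $a_j$, so no measurable choice of them is needed to average it over $\zeta$. By (b), $E[1_\cR1_\cG k_1]\ge\Pr[\theta\in\cG]-\delta$. Using (b) and $\ell\ge0$ on the right side gives
\[
(c_*+\log z)\big(\Pr[\theta\in\cG]-2\delta-\epsilon_d\big)\le(1+2\delta)\Pr[\theta\in\cG]\sum_j\int_{I_j}\chi\cdot\big(\bar\ell_d*(\psi_j+\delta w)\big).
\]
Let $d\to\infty$ and then $\delta\to0$. By Step 1 and bounded convergence, $(c_*+\log z)\pi_0\le c_*\pi_0$. This contradicts $z>1$. Hence $q_\tau$ satisfies (\ref{Lm}). Taking $N=1$ and $\mu_1$ a point mass shows that it is a subdensity, so $q_\tau\in\cL_m$.

\emph{Step 5. Conclusion.} Let $\nu_{ac}$ be the density of the absolutely continuous part of $\nu$. As $\tau\to0$, $\nu*\phi_\tau\to\nu_{ac}$ almost everywhere. This follows from Lebesgue's differentiation theorem, the tails being controlled by (\ref{nu}) and the lower bound on $f$. Thus $q=\exp(A-\nu_{ac})\in\cL_m$, and (\ref{nu}) gives $\KL(f,q)\le\Delta$. So $\Delta^C_m\le\Delta$, a contradiction.\qed

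\section{Proofs of the Remaining Results}

\subsection{Proof of Theorem \ref{t1}(ii)}

If $P$ has degree at most $m$, then $P(y-x'\theta)$ lies in the span of $W(x)\otimes S(y)$. For increasing $P$, this transform has error $\KL(f,\phi(P)P')$.\qed

\subsection{Proof of Theorem \ref{t2}(ii)}

We may assume $\KL(f,q)<\infty$, so that $\log q$ is locally integrable. Let $l_n(y)$ be the average of $\log q$ over $[y-1/n,y+1/n]$. This function is continuous, and $e^{l_n}\in\cL_m$ by Jensen's inequality. For a vector $v$ of first $m$ moments of a finitely supported probability measure, define
\[
\Psi_n(v,y)=\sup_\mu\int l_n(y-t)\,\mu(dt),
\]
where the supremum is over all such measures with moments $v$. The function $\Psi_n$ is concave in $v$ and bounded above by $\log\sup q$. It is Borel, since its strict superlevel sets are $\sigma$-compact. A supremum of continuous functions of $y$ equals the supremum of a countable subfamily. So (\ref{Lm}) and monotone convergence give $\int\exp\Psi_n(v,y)dy\le1$.

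Let $\Psi=\liminf_n\Psi_n$. It is concave in $v$, and $\int\exp\Psi(v,y)dy\le1$ by Fatou's lemma. Moreover, $\Psi((t,\dots,t^m),y)\ge\log q(y-t)$ whenever $y-t$ is a Lebesgue point of $\log q$.

Let $b_\theta$ collect the monomials in $\theta$ of degrees $1$ to $m$, and let $B$ be the convex hull of $\{b_\theta:\theta\in\R^d\}$. For $b=\sum_i\lambda_ib_{\theta_i}$, the moments $v_l(b,x)=\sum_i\lambda_i(x'\theta_i)^l$, $l\le m$, are linear functions of $b$. Hence $q_b(y\mid x)=\exp\Psi(v(b,x),y)$ is a concave model, and $D(\theta,b_\theta)\le\KL(f,q)$.\qed

\subsection{Proof of Theorem \ref{t3}}

\emph{Part (i).} Log-concave densities are bounded and belong to $\cL_1$ by Jensen's inequality. Conversely, let $q\in\cL_1$ have finite divergence. The function $\Psi$ above satisfies $\Psi(v,y)=\Psi(0,y-v)$. So $\exp\Psi(0,\cdot)$ is a log-concave subdensity that dominates $q$ almost everywhere. Normalizing it can only lower the divergence.

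\emph{Part (ii).} If $f\in\cL_m$, then $\Delta^C_m=0$. Conversely, let $q_n\in\cL_m$ with $\KL(f,q_n)\to0$. Since $\int(\sqrt f-\sqrt{q_n})^2\le\KL(f,q_n)$, a subsequence converges to $f$ almost everywhere. Hence $f\in\cL_m$.

\emph{Part (iii).} Let $f\in\cL_m$ and let $\mu_1,\dots,\mu_N$ be $k$-matched. For large $R$, solve the Vandermonde systems
\[
\sum_{i=0}^mc_{ji}(Ri)^l=\int t^l\,d(\mu_1-\mu_j),\qquad l=0,\dots,m.
\]
The right side vanishes for $l\le k$, so $c\equiv\max_{j,i}|c_{ji}|=O(R^{-k-1})$. Add mass $c+c_{ji}$ to $\mu_j$ at each point $Ri$, and divide by $1+(m+1)c$. The resulting probability measures $\mu_j^R$ are $m$-matched. By the tail condition, for each $y$,
\[
\int\log f(y-t)\,\mu_j^R(dt)\to\int\log f(y-t)\,\mu_j(dt)\qquad\text{as }R\to\infty.
\]
Fatou's lemma gives $f\in\cL_k$. Finally, $f\notin\cL_0$, because $\int\max\{f(y),f(y-t)\}dy\to2$ as $t\to\infty$. The last claim now follows from (ii).\qed

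\subsection{Proof of Theorem \ref{t4}(ii)}

Let $G(e)=\Phi^{-1}(\int_{-\infty}^ef)$ and $L=8\rho\sqrt d$. For each $n$, the Jackson kernel provides an even trigonometric polynomial $J_n\ge0$ of degree at most $n$ with $\int_{-\pi}^\pi J_n=1$ and $\int_{-\pi}^\pi v^2J_n(v)dv\le C/n^2$ (DeVore and Lorentz, 1993, Chapter 7). The function
\[
u\mapsto\int_{-\pi}^\pi G(y-L\cos(u+v))J_n(v)\,dv
\]
is an even trigonometric polynomial of degree at most $n$. It therefore equals $\sum_{l=0}^nS_l(y)t^l$ with $t=L\cos u$, where the $S_l$ are continuously differentiable. For $|t|\le L$, this sum is an average of transforms $G(y-\tilde t)$ with $E(\tilde t-t)^2\le CL^2/n^2$. It has a positive derivative in $y$. By concavity of the log-likelihood and the assumed bound on shifts, the divergence of $f(\cdot-t)$ from the implied density is at most $CL^2/n^2$.

Let $\|\theta\|\le2\rho$, an event whose probability tends to one. Use this transform with $t=x'\theta$ when $\|x\|\le2\sqrt d$, and the least squares transform otherwise. The error is at most $CL^2/n^2+\LS\Pr[\|X\|>2\sqrt d]$. This is below $\delta$ for $n=\lceil C_\delta L\rceil$ and large $d$.

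The transform lies in the span of $W\otimes S$, where $S=(1,y,S_0,\dots,S_n)'$ and $W$ consists of $1$, $x$, and the monomials of degree at most $n$ multiplied by $1\{\|x\|\le2\sqrt d\}$. Since $\log\binom{d+n}{d}\le d\log(e(1+n/d))$ and $\rho^2\ge d$, we have $\log p=O(\Gamma_d)$.\qed

\subsection{Proof of Corollary \ref{c1}}

Apply Theorem \ref{t4} with $\rho^2=d$, $\alpha=6$ and $m=5$. By (\ref{scale}), a polynomial transform with finite error satisfies $E[P(\varepsilon)^2]<\infty$. Since $E[\varepsilon^6]=\infty$, it has degree at most two, and being increasing it is linear. Hence $\Delta^G_5=\LS$, which is the Gaussian entropy $\frac12\log(10\pi e/3)\approx1.67435$ minus the $t_5$ entropy, approximately $1.62750$.

Let $g=b_\theta'T$ and $g_0=\sqrt{3/5}\,(y-x'\theta)$. The error of $g_0$ is $\LS$, and that of $g$ is at most $\LS+o_P(1)$. The quadratic term of the likelihood shows that $(g+g_0)/2$ has error at most $\LS+o_P(1)-\frac18E[(g-g_0)^2\mid\theta]$. Comparison with the lower bound completes (i).

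Part (ii) follows from Theorem \ref{t4}(i) and Theorem \ref{t3}(iii) with $k=0$. For (iii), $(\log f)'$ and $(\log f)''$ are bounded and $E[(\log f)'(\varepsilon)]=0$. A Taylor expansion gives $\KL(f,f(\cdot-s))\le Cs^2$, so Theorem \ref{t4}(ii) applies.\qed

\subsection{Proof of Corollary \ref{c2}}

\emph{Part (i).} By (\ref{scale}), a minimizing sequence for $\Delta^G_m$ has bounded coefficients, so the infimum is attained by lower semicontinuity. If it were zero, the true transform $G$ would be a polynomial. Since $|G(e)-e|\le a$, it would be linear, and $f_a$ would be Gaussian. Thus $\Delta^G_m>0$.

Let $Z$ be the standardized error. The divergence of the transform $Z+\eta Z^3$ has right derivative $E[Z^4]-3$ at $\eta=0$. This is negative, because $f_a$ has fourth cumulant $-2a^4$. Hence $\Delta^G_3<\LS$.

\emph{Parts (ii) and (iii).} We have $\log f_a(e)=-e^2/2+\log\cosh(ae)+\text{constant}$, which is concave if and only if $a\le1$. By the proof of Theorem \ref{t3}(i), a density belongs to $\cL_1$ only if it is log-concave. With Theorem \ref{t3}(ii), this gives the claim for $\Delta^C_1$. By Theorem \ref{t3}(ii)--(iii) with $k=2$, it remains to decide when $f_a\in\cL_2$.

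The map $s\mapsto\log f_a(\sqrt s)$ is concave, since $\tanh(u)/u$ decreases on $(0,\infty)$. For $\mu$ with mean $\bar t$ and variance $v$, it follows that
\[
\int\log f_a(y-t)\,\mu(dt)\le\log f_a\Big(\sqrt{(y-\bar t)^2+v}\Big).
\]
Equality holds for the measure with mean $\bar t$ on the two points $y\pm\sqrt{(y-\bar t)^2+v}$, and this measure has variance $v$. Using a countable subfamily as in the proof of Theorem \ref{t2}(ii), we conclude that $f_a\in\cL_2$ if and only if
\begin{equation}\label{abel}
\int f_a\big(\sqrt{y^2+v}\big)\,dy=e^{-v/2}\,\frac{\Omega(v)}{\Omega(0)}\le1\qquad\text{for all }v\ge0,
\end{equation}
where $\Omega(v)=E\cosh(a\sqrt{Z_0^2+v})$ and $Z_0\sim N(0,1)$.

Condition (\ref{abel}) implies $\Omega'(0)\le\Omega(0)/2$. Here $\Omega(0)=e^{a^2/2}$ and $2\Omega'(0)=aE[\sinh(aZ_0)/Z_0]=a\int_0^ae^{s^2/2}ds$. Moreover,
\[
2\Omega'(0)-\Omega(0)=-1+\sum_{l\ge0}\frac{a^{2l+2}}{2^l\,l!\,(2l+1)(2l+2)}
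\]
is increasing in $a$ and positive at $a^2=2$. So (\ref{astar}) has a unique positive root $a^*<\sqrt2$, and (\ref{abel}) requires $a\le a^*$.

Conversely, let $a\le a^*$. Comparing power series coefficients shows that the second derivative of $s\mapsto\cosh(a\sqrt s)$ is at most $a^2/6$ times the first. Hence $\Omega''\le\Omega'/2$, and so $\Omega'-\Omega/2\le\Omega'(0)-\Omega(0)/2\le0$. This gives (\ref{abel}) and proves (ii).

In (\ref{sdp}), the expression under the root is affine in $(\vartheta,\Sigma)$, and the parameter set is convex. The log density is therefore concave. That expression equals $(y-x'\vartheta)^2+v$ with $v=x'(\Sigma-\vartheta\vartheta')x\ge0$, so (\ref{abel}) bounds the total mass by one. The value $(\theta,\theta\theta')$ gives the true density. This proves (iii).\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

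Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory} 39, 930--945.

Bertsekas, D. P. and S. E. Shreve (1978). \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press.

DeVore, R. A. and G. G. Lorentz (1993). \emph{Constructive Approximation}. Springer.

D\"umbgen, L., R. Samworth and D. Schuhmacher (2011). Approximation by log-concave distributions, with applications to regression. \emph{Annals of Statistics} 39, 702--730.

Feng, O. Y., Y.-C. Kao, M. Xu and R. J. Samworth (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

Finocchiaro, J., R. Frongillo and B. Waggoner (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.

Ghorbani, B., S. Mei, T. Misiakiewicz and A. Montanari (2021). Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics} 49, 1029--1054.

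Hall, P. and K.-C. Li (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{Annals of Statistics} 21, 867--889.

Hothorn, T., L. M\"ost and P. B\"uhlmann (2018). Most likely transformations. \emph{Scandinavian Journal of Statistics} 45, 110--134.

Hsu, D. (2025). Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Kamath, P., O. Montasser and N. Srebro (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. \emph{Conference on Learning Theory}. arXiv:2003.04180.

Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. \emph{SIAM Journal on Optimization} 11, 796--817.

Lee, J. R., P. Raghavendra and D. Steurer (2015). Lower bounds on the size of semidefinite programming relaxations. \emph{ACM Symposium on Theory of Computing}, 567--576.

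Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica} 63, 207--212.

Ramaswamy, H. G. and S. Agarwal (2016). Convex calibration dimension for multiclass loss matrices. \emph{Journal of Machine Learning Research} 17.

Spady, R. H. and S. Stouli (2025). Gaussian transforms modeling and the estimation of distributional regression functions. \emph{Econometrica} 93, 1885--1913. arXiv:2011.06416.

Zech, J. and Y. Marzouk (2022). Sparse approximation of triangular transports. Part II: The infinite dimensional case. \emph{Constructive Approximation} 55. arXiv:2107.13422.

\endgroup
\end{document}
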